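# Symbolic Models for Event-triggered Control of SIRS Epidemics: Completeness for Persistent Trajectories with Sharp Square-root Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

Ding, Hashimoto and Takai related a grid-based symbolic model to the event-triggered SIRS model by an alternating simulation, so that controllers found on the symbolic model are correct. In this paper, we construct a symbolic model on the same type of grid for which a converse also holds. Consider any trajectory generated by a measurable infection rate between the smallest and the largest available rate, along which the susceptible and infected fractions stay bounded away from zero. For positive initial fractions, this condition is automatic if the smallest infection rate exceeds the recovery rate. For every sufficiently small grid size $\eta$, the symbolic model has a strategy that follows this trajectory forever, up to a change of time, with error $O(\sqrt\eta)$. Neither incremental stability nor robustness to disturbances is assumed. If the largest infection rate exceeds the recovery rate, no sound model on this grid achieves a better order.

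## 1. Introduction

Public measures against an epidemic come in a few discrete levels, and they are usually revised when prevalence has changed noticeably. Event-triggered control captures both features. It was applied to SIS processes in [1]. For the SIRS model, Ding, Hashimoto and Takai [2] built a finite symbolic model whose transitions lead from one threshold crossing of the infected fraction to the next. Their main result [2, Theorem 1] is an approximate alternating simulation relation, which gives *soundness*: a controller for the symbolic model can be refined to the epidemic model. It does not say whether a feasible task is ever found feasible on the grid, or how fine the grid must be.

Such converse properties, called *completeness*, are known in several settings. Incrementally stable systems have approximately bisimilar symbolic models [3, 4]. Liu [5, 6] proved robust completeness for general nonlinear systems: synthesis succeeds if the task can be achieved despite an additive disturbance. This leaves open the tasks that are only known to be feasible for the nominal system. Recently, Saoud et al. [7] obtained complete pairs of abstractions for monotone discrete-time systems and lower-closed specifications. These results do not settle the question for the SIRS model. Its Jacobian has off-diagonal entries of opposite signs. Incremental stability cannot be expected in general, since period doubling and chaos have been reported under seasonal forcing [8]. Moreover, a controller triggered by the infected fraction cannot choose its sampling times, and near an equilibrium it may never be triggered again.

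In this paper, we strengthen [2, Theorem 1] in two respects. First, we give a model that is sound and also complete up to a margin of order $\sqrt\eta$, where $\eta$ is the grid size. It can follow every trajectory whose susceptible and infected fractions stay bounded away from zero, over the infinite horizon and up to a change of time. The input of that trajectory may be continuously valued, may switch arbitrarily fast, and may be saturated at all times. Second, we show that the order $\sqrt\eta$ is optimal among sound models on the grid whenever the largest infection rate exceeds the recovery rate. We keep the grid (with equal spacings), the triggering rule and the state relation of [2]. Our transition function is different, and we make no completeness claim for the mixed-monotone one used there.

The main step is to show that a small state error can always be halved on a fixed horizon, using admissible inputs and a small change of time. By the separation argument behind the maximum principle [9], only an abnormal extremal whose adjoint fails to grow can prevent this. We exclude such extremals for all parameter values by an inequality specific to the SIRS model (Lemma 1). Related robustness properties are known for generic control systems on surfaces [10] and for hyperbolic control sets [11]; we assume neither genericity nor hyperbolicity. We also use two standard tools: reachable-set bounds around a simulated trajectory [12, 13], and approximation of inputs by chattering. A sampling time of order $\sqrt\eta$ already appears in [6].

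Section 2 formulates the problem. Section 3 contains the symbolic model, the main theorems and the synthesis results. Section 4 gives an example, and Section 5 concludes. The two main estimates are proved in the Appendix.

*(Notation):* We write $\|\cdot\|$ for the maximum norm and $\|\cdot\|_1$ for its dual. A *time change* is an increasing bijection of $[0,\infty)$. Throughout, $h=\sqrt\eta$. Constants denoted by $C$ or $c$ may change from line to line and never depend on $\eta$.

## 2. Problem Formulation

### 2.1. System description

Let $\gamma,\xi>0$ be the rates of recovery and of immunity loss. With $R=1-S-I$, the SIRS model is
$$\dot S=-uSI+\xi R,\qquad \dot I=(uS-\gamma)I,\qquad \dot R=\gamma I-\xi R. \tag{1}$$
The controller chooses the infection rate $u$ from a finite set $U$ with
$$0<a=\min U<b=\max U.$$
For $x=(S,I)$ we write (1) as $\dot x=f(x,u)=f(x,0)+uG(x)$, where $G(x)=SI\,(-1,1)$. The triangle $X=\{S,I\ge0,\ S+I\le1\}$ is forward invariant. For a constant input, $\phi_t(x,u)$ denotes the flow, with components $\phi_{t,S}$ and $\phi_{t,I}$.

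Put $L=\max\{2,b+\gamma+2\xi\}$. For $u\in[a,b]$, the field $f(\cdot,u)$ is bounded by $L$ and $L$-Lipschitz on $X$. In particular, $|\ddot I|\le L^2$ under a constant input. For $m>0$, let $X_m=\{x\in X:S\ge m,\ I\ge m\}$.

**Definition 1.** A *reference* is a solution $\bar x:[0,\infty)\to X$ of (1) for a measurable input $\bar u$ with values in the interval $[a,b]$. It is *persistent* if it stays in $X_m$ for some $m>0$. □

**Proposition 1.** Suppose that $a>\gamma$. For every $m_0>0$ there is $m>0$ such that all references starting in $X_{m_0}$ stay in $X_m$. □

**Proof.** The function $\Lambda=\ln I-aR/\xi$ satisfies $\dot\Lambda\ge a-\gamma-a(1+\gamma/\xi)I$. The right side is positive if $I<\iota:=\xi(a-\gamma)/(a(\gamma+\xi))$, and hence if $\Lambda<\ln\iota-a/\xi$. Therefore
$$I\ge e^\Lambda\ge m_1:=\min\{m_0,\iota\}e^{-a/\xi}.$$
It follows that $R(t)\ge m_2:=\gamma m_1(1-e^{-\xi})/\xi$ for $t\ge1$. Finally, $\dot S\ge-bS+\xi R$ gives $S\ge\min\{m_0e^{-b},\xi m_2/b\}$. □

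### 2.2. Event-triggered control

We use the triggering rule of [2]. At time $t_k$, with $t_0=0$, the controller selects an input $u_k\in U$ and a threshold $\varepsilon_k>0$. The input is held until
$$t_{k+1}=\inf\{t>t_k:|I(t)-I(t_k)|\ge\varepsilon_k\}. \tag{2}$$
The selection may depend on the states observed at the current and earlier events. A *clocked* controller may also use the times of these events. It still acts only at the instants (2).

### 2.3. Control objective

We seek a guarantee that does not depend on a particular specification.

**Problem 1.** Construct a sound symbolic model on a grid of size $\eta$ that can follow every persistent reference forever, and determine the best order of precision as $\eta\to0$. □

We will apply the solution to the following specifications.

**Definition 2.** A *task* is a finite combination, by "and" and "or", of conditions stating that the state lies in a given region $Z\subseteq X$ at all times, at some time, at arbitrarily large times, or at all sufficiently large times. A reference fulfills the task *with margin* $\rho$ if it fulfills it after each region $Z$ is replaced by
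$$\{x\in X:\ y\in Z\text{ for all }y\in X\text{ with }\|y-x\|\le\rho\}.\qquad\square$$

The objective in [2] is the task of staying in a safe set $X_S$ at all times and in a terminal set $X_F$ at all sufficiently large times.

## 3. Solution Approach

### 3.1. Event-triggered transition system and symbolic model

Let $g(x,u,\varepsilon)$ be the state at the first event (2) when the system starts from $x$ with input $u$ and threshold $\varepsilon$. It is undefined if no event occurs.

Let $\eta=1/N$ for an integer $N\ge2$, and put
$$\tilde X=\{(i\eta,j\eta)\in X:i,j\in\mathbb Z,\ j\ge1\},\qquad \tilde E=\{\eta,2\eta,\dots,1-\eta\}.$$
We write grid points as $q=(\tilde S,\tilde I)$ and call a pair $(u,\varepsilon)\in U\times\tilde E$ an *action*. As in [2], the state relation is
$$\mathcal R=\{(q,x)\in\tilde X\times X:|\tilde S-S|\le\eta/2,\ \tilde I=I\}.$$
Every point of $X$ on a line $I=j\eta$ with $j\ge1$ is related to a grid point.

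**Definition 3.** Let $\hat g:\tilde X\times U\times\tilde E\to2^{\tilde X}$. An action is *enabled* at $q$ if $\hat g(q,u,\varepsilon)\ne\varnothing$. The map $\hat g$ is *sound* if, for all $(q,x)\in\mathcal R$ and all actions enabled at $q$, the state $g(x,u,\varepsilon)$ is defined and is related to some $q'\in\hat g(q,u,\varepsilon)$. □

This is the alternating simulation condition of [2] for non-initial transitions, with the same action on both sides. The initial transition is treated in Section 3.3.

**Definition 4 (Symbolic model).** For $q\in\tilde X$ and an action $(u,\varepsilon)$, let
$$\tau=\inf\{t\ge0:|\phi_{t,I}(q,u)-\tilde I|\ge\varepsilon+2\eta\}\in(0,\infty].$$
If $\tau>1/L$, set $\tilde g(q,u,\varepsilon)=\varnothing$. Otherwise, define the *tube* and the successors by
$$Y(q,u,\varepsilon)=\{y\in X:\|y-\phi_t(q,u)\|\le2\eta\text{ for some }t\in[0,\tau]\},$$
$$\tilde g(q,u,\varepsilon)=\{q'\in\tilde X\cap Y(q,u,\varepsilon):|\tilde I'-\tilde I|=\varepsilon\}.$$
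A *witness time* of a successor $q'$ is any $t\in[0,\tau]$ with $\|q'-\phi_t(q,u)\|\le2\eta$. □

Two actions per state will suffice. For small $\eta$, the *standard actions* at $q$ are given by
$$u\in\{a,b\},\qquad \varepsilon=\Big(4+\big\lceil |(u\tilde S-\gamma)\tilde I|/h\big\rceil\Big)\eta. \tag{3}$$

A *strategy* assigns an action $(u_k,\varepsilon_k)$ to each history $q_1,\dots,q_k$. Its *plays* are the sequences with $q_{k+1}\in\tilde g(q_k,u_k,\varepsilon_k)$. We write $Y_k=Y(q_k,u_k,\varepsilon_k)$, so that $q_k,q_{k+1}\in Y_k$. The strategy is *admissible* from $q_1$ if it selects only enabled actions along its plays.

A *timed play* also carries clock readings $T_1=0,T_2,\dots$, where $T_{k+1}-T_k$ is an arbitrary witness time of $q_{k+1}$. A *timed strategy* may use the readings $T_1,\dots,T_k$.

**Definition 5.** A play *follows* $\bar x$ with precision $\rho$ if there are times $0=s_1<s_2<\cdots\to\infty$ such that $\|y-\bar x(s)\|\le\rho$ for all $k$, all $y\in Y_k$ and all $s\in[s_k,s_{k+1}]$. □

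### 3.2. Alternating simulation and completeness

The first estimate says that errors can be halved along every reference in $X_m$, even if its input is saturated.

**Proposition 2.** For each $m>0$ there are $T\ge1$, $C_1\ge1$ and $r_1\in(0,m/2]$ with the following property. Let $\bar x$ be a reference in $X_m$, and let $x\in X$ satisfy $r:=\|x-\bar x(0)\|\le r_1$. Then there are a reference $\hat x$ with $\hat x(0)=x$ and a Lipschitz time change $\alpha$ such that $|\dot\alpha-1|\le C_1r\le1/2$ a.e. and
$$\|\hat x(\alpha(s))-\bar x(s)\|\le\begin{cases}C_1r,&0\le s\le T,\\ r/2,&T\le s\le T+1/L.\end{cases}\qquad\square$$

The second estimate says that the symbolic model can reproduce any reference on a bounded horizon.

**Proposition 3.** For all $m,H>0$ there is $C_2$ such that the following holds for all sufficiently small $\eta$. For every $q\in\tilde X\cap X_m$ and every reference $\hat x$ with $\hat x(0)=q$, there is a timed strategy from $q$ that uses only standard actions and has this property: in each timed play and for each $k$ with $T_k\le H$, the selected action is enabled, $T_{k+1}-T_k\ge2h/L$, and
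$$\|y-\hat x(t)\|\le C_2h\qquad(y\in Y_k,\ t\in[T_k,T_{k+1}]).\qquad\square$$

The proofs are in Appendices A and B. We can now state the main result.

**Theorem 1.**

**(a) Soundness.** The map $\tilde g$ is sound. More precisely, let $(q,x)\in\mathcal R$ and let $(u,\varepsilon)$ be enabled at $q$. Then the trajectory from $x$ has an event at some time $t'<\tau$ and stays in $Y(q,u,\varepsilon)$ until then. Every grid point related to $g(x,u,\varepsilon)$ is a successor with witness time $t'$.

**(b) Completeness.** For each $m>0$ there are $C,r_0,\eta_0>0$, depending only on $m,a,b,\gamma,\xi$, with the following property. Let $\eta\le\eta_0$, let $\bar x$ be a reference in $X_m$, and let $q\in\tilde X$ satisfy $r:=\|q-\bar x(0)\|\le r_0$. Then there is an admissible strategy from $q$ all of whose plays follow $\bar x$ with precision
$$\rho=C(r+\sqrt\eta).$$
There is also an admissible timed strategy such that each of its timed plays has a Lipschitz time change $\sigma$ with
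$$|\dot\sigma-1|\le\rho\ \text{ a.e.},\qquad \|y-\bar x(\sigma(t))\|\le\rho\quad(k\ge1,\ y\in Y_k,\ t\in[T_k,T_{k+1}]). \tag{4}$$
Both strategies use only standard actions. □

**Proof.** (a) For $t\le\tau\le1/L$, Gronwall's inequality gives
$$\|\phi_t(x,u)-\phi_t(q,u)\|\le e\eta/2<3\eta/2.$$
Thus the trajectory from $x$ lies in the tube. At time $\tau$ its infected fraction has changed by more than $\varepsilon$, so an event occurs at some $t'<\tau$. Since $I$ stays positive, the event state lies on a grid line with $j\ge1$. Any related grid point $q'$ satisfies $|\tilde I'-\tilde I|=\varepsilon$ and $\|q'-\phi_{t'}(q,u)\|<2\eta$. This proves (a). It also shows that an action is enabled exactly when $\tau\le1/L$.

(b) Take $T,C_1,r_1$ from Proposition 2. Take $C_2$ from Proposition 3, applied with $m/2$ and $H=2T$. Set $r_0=r_1/2$, and choose $\eta_0$ so small that Proposition 3 applies and $4C_2\sqrt{\eta_0}\le r_1$.

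The timed strategy works in rounds. Suppose that round $n$ starts at a grid point at distance $e_n\le r_1$ from $\bar x(s^{(n)})$, where $s^{(0)}=0$ and $e_0=r$. This grid point lies in $X_{m/2}$. Apply Proposition 2 to it and to the reference $\bar x(s^{(n)}+\cdot)$, obtaining $\hat x$ and $\alpha$. Follow $\hat x$ by Proposition 3 until the time elapsed in this round first reaches a clock reading $t^*\ge\alpha(T)$. At elapsed time $t\in[0,t^*]$, let $\sigma$ take the value $s^{(n)}+\alpha^{-1}(t)$, and put $s^{(n+1)}=s^{(n)}+\alpha^{-1}(t^*)$.

The time change constructed in Appendix A has slope one after $T$, and witness times are at most $1/L$. Hence $\alpha^{-1}(t^*)\in[T,T+1/L]$. The final grid point of the round belongs to its last tube, so
$$e_{n+1}\le e_n/2+C_2h.$$
By induction, $e_n\le r+2C_2h\le r_1$ for all $n$, and the construction continues forever. Each round lasts at least $T/2$. During round $n$, the distance in (4) is at most $C_1e_n+C_2h$, and $|\dot\sigma-1|\le2C_1e_n$. This proves (4).

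To obtain an ordinary strategy, assign to each transition its least witness time. The clock readings are then functions of the history, and Definition 5 holds with $s_k=\sigma(T_k)$. □

**Remark 1.** Part (b) has no analogue for arbitrary nonlinear systems. For $\dot x=x^2+u$ with $u\in[0,1]$, the solution $x\equiv0$ stays in $[-1,1]$ with margin one, whereas every solution with $x(0)>0$ leaves this interval. Thus a margin in the specification does not in general provide the robustness to disturbances assumed in [5, 6]. □

### 3.3. Control policy synthesis

Let $X_0\subseteq X_m$ be a compact set of initial states. As in [2], the first threshold is adjusted so that the first event lies on a grid line.

Put $\omega_0=(b-a)m^2/2$. The values of $\dot I(0)$ under $a$ and $b$ differ by $(b-a)SI$, so one of these inputs gives $|\dot I(0)|\ge\omega_0$. Apply it, and let $\varepsilon_0\in(0,\eta]$ be the distance to the next grid line in the direction of motion. If $\eta\le\omega_0^2/(4L^2)$, then $|\dot I|\ge\omega_0/2$ on $[0,2\eta/\omega_0]$. The event therefore occurs on that line at a time $t_1\le2\eta/\omega_0$.

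Let $q_1$ be related to $x(t_1)$, and put $C_0=1+2L/\omega_0$. On $[0,t_1]$ the state lies in
$$Y_0=\{y\in X:\|y-q_1\|\le C_0\eta\}.$$
In particular, $q_1$ belongs to the set $\tilde X_0$ of grid points within distance $C_0\eta$ of $X_0$.

From $t_1$ on, an admissible strategy is *refined* by supplying it with a grid point related to $x(t_k)$ and applying the action it returns. By Theorem 1(a), this produces a play with $x(t)\in Y_k$ on $[t_k,t_{k+1}]$. The readings $T_k=t_k-t_1$ make it a timed play. Since $t_{k+1}-t_k\ge\eta/L$ for $k\ge1$, events do not accumulate.

**Proposition 4.** For each $m>0$ there is $C$ such that the following holds for all sufficiently small $\eta$. For every reference $\bar x$ in $X_m$, some refined strategy, started at $\bar x(0)$, yields
$$\sup_{t\ge0}\|x(t)-\bar x(\sigma(t))\|\le C\sqrt\eta,\qquad t_{k+1}-t_k\ge2\sqrt\eta/L\quad(k\ge1),$$
for a time change $\sigma$. With a clocked controller, $\sigma$ can be taken Lipschitz with $|\dot\sigma-1|\le C\sqrt\eta$ a.e. □

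**Proof.** Apply Theorem 1(b) with $r\le C_0\eta$. For the ordinary strategy, let $\sigma$ be piecewise linear with $\sigma(t_k-t_1)=s_k$. For the timed strategy, use the actual readings and (4). In both cases $\|x(t+t_1)-\bar x(\sigma(t))\|\le Ch$, while $\|x(t+t_1)-x(t)\|\le C_0\eta$. The inter-event times are witness times of standard actions, so they are at least $2h/L$ by Lemma 3(i). □

The strategy in Theorem 1 depends on the reference and may use unbounded memory. For a task, neither is needed. Interpret the task on the sequence $Y_0,Y_1,\dots$, reading "the state lies in $Z$" as $Y_k\subseteq Z$. This defines a finite game with an $\omega$-regular winning condition. Such a game can be solved algorithmically, and finite-memory strategies win from all its winning states [14].

**Proposition 5.** For each $m>0$ there are $C,\eta_0>0$ such that the following hold for every task and every compact $X_0\subseteq X_m$.

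1. If $\eta\le\eta_0$ and the game is won from all of $\tilde X_0$, then a finite-memory event-triggered controller fulfills the task from all of $X_0$.
2. If $\eta\le\eta_0$ and from each $x_0\in X_0$ some reference in $X_m$ fulfills the task with margin $C\sqrt\eta$, then the game is won from all of $\tilde X_0$.
3. If from each $x_0\in X_0$ some reference in $X_m$ fulfills the task with a positive margin, then the game is won from all of $\tilde X_0$ for all sufficiently small $\eta$. □

**Proof.** Each of the four kinds of conditions in Definition 2 passes from the sequence of tubes to a trajectory that runs through them. This proves the first claim.

Conversely, suppose that a play follows $\bar x$ with precision $\rho$ and that $Y_0$ lies within distance $\rho$ of $\bar x(0)$. Then each condition that $\bar x$ fulfills with margin $\rho$ holds for the tubes. Theorem 1(b) with $r\le C_0\eta$ now gives the second claim.

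For the third, let $\rho(x_0)>0$ be the margin at $x_0$, and take $C,r_0$ from Theorem 1(b). For small $\eta$, the same argument shows that all grid points within distance $\min\{r_0,\rho(x_0)/(2C+2)\}$ of $x_0$ are winning. Finitely many open balls of half these radii cover $X_0$. The corresponding full balls contain $\tilde X_0$ for small $\eta$. □

If $a>\gamma$, Proposition 1 allows us to choose $m$ so that *every* reference from $X_0$ lies in $X_m$. In that case, any task that measurable inputs can fulfill with a positive margin is solved by grid refinement.

### 3.4. On the optimality of the precision

A tighter computation of reachable sets cannot improve the exponent in Theorem 1. The following lower bound holds even if only the grid points of a play are required to be close to the reference.

**Theorem 2.** Suppose that $b>\gamma$. There are a persistent reference $\bar x$ and $c>0$ such that the following holds for all sufficiently small $\eta$. For every sound map $\hat g$ and every admissible strategy for $\hat g$, from any initial grid point, some play admits no times $0=s_1<s_2<\cdots\to\infty$ with
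$$\|q_k-\bar x(s)\|\le c\sqrt\eta\qquad(k\ge1,\ s\in[s_k,s_{k+1}]). \tag{5}$$
□

**Proof.** Choose $u^*\in(\max\{a,\gamma\},b)\setminus U$. Its endemic equilibrium $x^*$ is given by
$$S^*=\frac{\gamma}{u^*},\qquad I^*=\frac{\xi(1-S^*)}{\gamma+\xi},\qquad R^*=\frac{\gamma I^*}{\xi}. \tag{6}$$
For small $\delta>0$, the curve $\bar x(s)=(S^*-\delta e^{-\xi s},I^*)$ is a persistent reference, with input $\gamma/\bar S(s)\in[a,b]$. Since $u^*\notin U$, there is $\omega>0$ such that $|\dot I|\ge\omega$ in a fixed neighborhood of $x^*$ under every $u\in U$.

By soundness, there is a play in which $q_{k+1}$ is related to $g(q_k,u_k,\varepsilon_k)$ for every $k$. Suppose that it satisfies (5), and write $\rho=c\sqrt\eta$. Choose $s^\circ$ with $\delta e^{-\xi s^\circ}=5\rho$, and $k^\circ$ with $s^\circ\in[s_{k^\circ},s_{k^\circ+1}]$. For $k\ge k^\circ$ we have
$$\|q_k-x^*\|\le6\rho,\qquad \varepsilon_k=|\tilde I_{k+1}-\tilde I_k|\le2\rho.$$
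For small $\eta$, the trajectory from $q_k$ therefore has its event within time $2\rho/\omega$. Until then it stays within distance $(6+2L/\omega)\rho$ of $x^*$. Since $|\dot R|\le L\|x-x^*\|$, its removed fraction changes by at most
$$(2L/\omega)(6+2L/\omega)\,c^2\eta.$$
Fix $c$ so that this is less than $\eta/2$.

The numbers $\tilde R_k=1-\tilde S_k-\tilde I_k$ belong to $\eta\mathbb Z$. We have just shown that $|\tilde R_{k+1}-\tilde R_k|<\eta$ for $k\ge k^\circ$, so they are constant from $k^\circ$ on. However, (5) gives $\tilde R_{k^\circ}\ge R^*+3\rho$ and $\limsup_k\tilde R_k\le R^*+2\rho$. This is a contradiction. □

If $b\le\gamma$, then $\dot I\le-\gamma I^2$ and no persistent reference exists. Thus the order in Theorem 1(b) is optimal for all parameter values that admit a persistent reference.

## 4. Example

We illustrate the results analytically with the Tokyo parameters of [2]:
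$$U=\{0.17,\,0.22,\,0.26\},\qquad\gamma=0.15,\qquad\xi=0.02.$$
Here $a>\gamma$, so Theorem 1 covers every reference with $S(0),I(0)>0$. The task in [2] requires $S\ge0.45$ and $I\le0.10$ at all times, and $S\ge0.60$ and $I\le0.05$ at all large times. That paper compares its controller with a continuously valued and continuously updated input. By Proposition 5, such an input gains at most a margin of order $\sqrt\eta$ in these four bounds.

The theorem also covers references that switch forever with a saturated input. At the endemic equilibrium of a constant input $u$, the Jacobian has determinant $\xi(u-\gamma)$ and trace $-\xi(u+\xi)/(\gamma+\xi)$. For both $u=0.17$ and $u=0.26$, the equilibrium is a focus, and by (A.4) it attracts all states with $I>0$. Start at a state with $S,I>0$ and $\dot R>0$. Hold $0.26$ until $R$ reaches a maximum, then hold $0.17$ until $R$ reaches a minimum, and repeat. This reference switches infinitely often, and its input can be corrected in only one direction at any time. Nevertheless, it can be followed forever with error $O(\sqrt\eta)$.

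For Theorem 2, one may take $u^*=0.2$ and $\bar x(s)=(3/4-0.1e^{-0.02s},\,1/34)$. Even this reference, which keeps prevalence constant, forces an error of order $\sqrt\eta$ in every sound model on the grid.

## 5. Conclusion

We constructed a sound symbolic model for event-triggered SIRS control that follows every persistent reference, up to a time change, with the optimal order of precision $\sqrt\eta$. When the smallest infection rate exceeds the recovery rate, this covers all references with positive initial fractions $S$ and $I$. The completeness constants come from a compactness argument and are not explicit; soundness does not depend on them. References that approach $I=0$ and the minimization of intervention costs are not treated here.

## Appendix A. Proof of Proposition 2

Along a solution of (1) with $S,I>0$, let $p$ solve the adjoint equation $\dot p=-D_xf(x,u)^\top p$. Put
$$P=I(p_2-p_1),\qquad Q=-p_1,\qquad v=\dot R=\gamma I-\xi R,\qquad W=\gamma/u-S.$$
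Direct computation gives
$$\dot P=I(uP-\gamma Q),\qquad \dot Q=uP+\xi Q,\qquad p\cdot G=SP,\qquad p\cdot f=Qv-uPW. \tag{A.1}$$
On an interval where $u$ is constant,
$$\dot I=-uIW,\qquad \dot W=v-uIW,\qquad \dot v=-\gamma uIW-\xi v, \tag{A.2}$$
and the function $E=Q^2+uP^2/(\gamma I)$ satisfies
$$\dot E=2\xi Q^2+(2uI+uW)\frac{uP^2}{\gamma I}. \tag{A.3}$$

If moreover $u>\gamma$, let $(S^*,I^*,R^*)$ be the equilibrium (6) for this input. Put $\delta_I=I-I^*$ and $\delta_R=R-R^*$, so that $W=\delta_I+\delta_R$ and $v=\gamma\delta_I-\xi\delta_R$. We use a classical Lyapunov function (see [15, Section 2.2]):
$$V=F+\frac{u}{2\gamma}\delta_R^2,\qquad F=\delta_I-I^*\ln\frac I{I^*},\qquad \dot V=-u\delta_I^2-\frac{u\xi}\gamma\delta_R^2. \tag{A.4}$$
From $F=\int_{I^*}^I(y-I^*)y^{-1}dy$ we get
$$\frac{\delta_I^2}{2\max\{I,I^*\}}\le F\le\frac{\delta_I^2}{2\min\{I,I^*\}}. \tag{A.5}$$

**Lemma 1.** Let $u>0$ be constant, let $p\neq0$, and suppose that $p\cdot f=0$. If $t_-<t_+$ are consecutive zeros of $P$, then $|Q(t_+)|>|Q(t_-)|$. □

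**Proof.** If the solution is an equilibrium, then $W=0$ and the claim follows from (A.3). Assume that it is not, so that $(v,W)$ never vanishes. Let
$$\mu(t)=\exp\int_{t_-}^t(uI+\xi)\,ds.$$
By (A.2), the pair $(\mu v,u\mu W)$ solves the linear system for $(P,Q)$ in (A.1). The identity $p\cdot f=0$ says that these two solutions are linearly dependent. Thus $(P,Q)$ is a nonzero constant multiple of $(\mu v,u\mu W)$. In particular, $t_\pm$ are consecutive zeros of $v$, and we must show that
$$|\mu W|(t_+)>|\mu W|(t_-). \tag{A.6}$$

*Case 1: $v<0$ on $(t_-,t_+)$.* Here $z=\gamma I/(\xi R)\in(0,1]$. Put
$$\Theta=\xi R(z-1-\ln z)\ge0,\qquad V_1=W^2+2\Theta/u.$$
From (A.2) we obtain $\dot\Theta=-uWv-\xi v\ln z$, and hence $\dot V_1=-2uIW^2-(2\xi/u)v\ln z$. Since $v=\xi R(z-1)$,
$$\mu^{-2}\frac d{dt}(\mu^2V_1)=2\xi W^2+4I\Theta+\frac{2\xi^2R}{u}\big[2(z-1)-(z+1)\ln z\big].$$
The function $\ln z-2(z-1)/(z+1)$ vanishes at $1$ and has derivative $(z-1)^2/(z(z+1)^2)\ge0$. So the bracket is nonnegative for $z\le1$. As $\Theta>0$ inside the interval, $\mu^2V_1$ is strictly increasing. At both endpoints $V_1=W^2$, which proves (A.6).

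*Case 2: $v>0$ on $(t_-,t_+)$.* By (A.2), $W(t_-)<0<W(t_+)$. The first inequality implies $u>\gamma$, so $V$ is defined. At the endpoints, $\delta_I=\xi W/(\gamma+\xi)$ and $\delta_R=\gamma W/(\gamma+\xi)$. Hence $I(t_-)<I^*<I(t_+)$, and (A.5) gives
$$V(t_-)\ge\kappa W(t_-)^2,\qquad V(t_+)\le\kappa W(t_+)^2,\qquad \kappa=\frac{\xi^2/I^*+u\gamma}{2(\gamma+\xi)^2}. \tag{A.7}$$
Furthermore,
$$\mu^{-2}\frac d{dt}(\mu^2V)=\big[2(uI+\xi)F-u\delta_I^2\big]+\frac{u^2}\gamma I\delta_R^2. \tag{A.8}$$
By (A.5), the bracket is nonnegative if $I\ge I^*$ or if $uI^*\le\xi$.

Suppose first that $uI^*\le\xi$. Since $R$ is strictly increasing, $\delta_R$ vanishes at most once. Thus $\mu^2V$ is strictly increasing, and (A.7) gives (A.6).

Suppose now that $uI^*>\xi$. Then $\kappa\le u/(2\gamma)$. At any interior time with $I=I^*$ we have $W=\delta_R=-v/\xi<0$, and so $\dot I>0$. Therefore $I$ crosses $I^*$ exactly once, at a time $t_*$. On $[t_-,t_*)$,
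$$\frac d{dt}(\mu W)=\mu(\xi W+v)=(\gamma+\xi)\mu\delta_I<0.$$
Since $W(t_-)<0$, it follows that $|\mu W|(t_*)>|\mu W|(t_-)$. On $[t_*,t_+]$, the function $\mu^2V$ is nondecreasing by (A.8). Consequently,
$$\frac u{2\gamma}(\mu W)^2(t_+)\ge(\mu^2V)(t_+)\ge(\mu^2V)(t_*)=\frac u{2\gamma}(\mu W)^2(t_*).$$
This proves (A.6). □

Call $(x,u,p)$ an *abnormal extremal* if $x$ solves (1) with a measurable input $u$ in $[a,b]$, $p$ is a nonzero adjoint solution, and almost everywhere
$$p\cdot f(x,u)=0,\qquad uP=\max_{w\in[a,b]}wP.$$

**Lemma 2.** For each $m>0$ there are $c,\lambda>0$ such that every abnormal extremal in $X_m$ on an interval $[0,T]$ satisfies $\|p(T)\|_1\ge ce^{\lambda T}\|p(0)\|_1$. □

**Proof.** On $X_m$, the quantities $\|p\|_1$, $\|(P,Q)\|$ and $\sqrt E$ are uniformly comparable. Near a zero of $P$, the derivative $\dot P$ has the sign of $-Q\ne0$. Hence the zeros are isolated, $P$ changes sign at each of them, and $u$ equals $a$ or $b$ between them. At consecutive zeros, $Q$ has opposite signs. The angular speed of $(P,Q)$ is bounded by (A.1), so consecutive zeros are at least some $\ell_0>0$ apart.

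Consider any arc in $X_m$ with constant input $u\in\{a,b\}$. The integral $\int W^2dt$ over the arc is bounded by a constant independent of the arc. For $u>\gamma$, this follows from (A.4), because $V$ is nonnegative and bounded on $X_m$. For $u\le\gamma$, it follows from $\dot I\le-\gamma m^2$, which bounds the length of the arc. With $\lambda_0=\min\{\xi,am\}$, equation (A.3) gives
$$\frac d{dt}\ln E\ge2\lambda_0-u|W|\ge\lambda_0-\frac{b^2W^2}{4\lambda_0}.$$
Thus, along an arc of length $\ell$, the norm $\|(P,Q)\|$ is multiplied by at least $c_0e^{\lambda_0\ell/2}$, for a fixed $c_0\in(0,1]$.

Now consider the arcs between consecutive zeros of $P$. For $\ell$ larger than some $\ell_1$, the preceding factor is at least $e^{\lambda_0\ell/4}$. For $\ell\in[\ell_0,\ell_1]$, normalize the initial value to $(P,Q)=(0,\pm1)$. The conditions that $x$ stays in $X_m$, that $p\cdot f=0$, that $P$ does not change sign and that $P$ vanishes at the end are closed. They therefore define a compact set of inputs, initial values and lengths. Since every zero of $P$ is a sign change, Lemma 1 applies throughout this set. By continuity, the factor has a minimum larger than one there.

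Hence there is $\lambda\in(0,\lambda_0/4]$ such that every arc between consecutive zeros has a factor of at least $e^{\lambda\ell}$. The first and the last arc in $[0,T]$ each lose at most a further factor $c_0$. Multiplying the factors proves the lemma. □

**Proof of Proposition 2.** Fix $T\ge1$ with $ce^{\lambda T}>8$. For $M\geq 1$ and a reference $(\bar x,\bar u)$ in $X_m$, consider
$$\dot\zeta=D_xf(\bar x,\bar u)\zeta+M\big(\nu G(\bar x)+\beta f(\bar x,\bar u)\big) \tag{A.9}$$
on $[0,T]$, with measurable controls $\nu(s)\in[a-\bar u(s),b-\bar u(s)]$ and $\beta(s)\in[-1,1]$. We claim that, for some $M$ independent of the reference, every $\zeta(0)$ of norm one can be steered to $\|\zeta(T)\|<1/8$.

Otherwise, for each $M=n\in\mathbb N$ there are a reference $(\bar x_n,\bar u_n)$ and a unit vector $\zeta_n(0)$ whose reachable set misses the open ball of radius $1/8$. This set is convex. By separation, there is an adjoint solution $p_n$ with $\|p_n(T)\|_1=1$ such that $p_n(T)\cdot\zeta(T)\le-1/8$ for all controls. Maximizing over the controls gives
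$$p_n(0)\cdot\zeta_n(0)+n\int_0^T\Big[\max_{w\in[a,b]}(w-\bar u_n)\,p_n\cdot G(\bar x_n)+|p_n\cdot f(\bar x_n,\bar u_n)|\Big]ds\le-\frac18.$$
Both terms of the integrand are nonnegative. Hence $\|p_n(0)\|_1\ge1/8$. Since the $p_n$ are uniformly bounded, the integral tends to zero.

Along a subsequence, $\bar x_n$ and $p_n$ converge uniformly on $[0,T]$, and $\bar u_n$ converges weakly-* in $L^\infty$. The state equation, the adjoint equation, the first term of the integrand and $p_n\cdot f$ are all affine in $\bar u_n$. The limit is therefore an abnormal extremal in $X_m$ with $\|p(T)\|_1=1$ and $\|p(0)\|_1\ge1/8$. This contradicts Lemma 2 and proves the claim.

The case $r=0$ is trivial. For $0<r\le1/(2M)$, take the controls given by the claim for $\zeta(0)=(x-\bar x(0))/r$, and extend them by zero after $T$. Define
$$\alpha(s)=\int_0^s(1+Mr\beta)\,ds',\qquad \hat u(\alpha(s))=\bar u(s)+Mr\nu(s)\in[a,b].$$
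In particular, $\alpha$ has slope one after $T$. Let $\hat x$ be the solution from $x$ with input $\hat u$. Then $y=\hat x\circ\alpha$ solves
$$\dot y=(1+Mr\beta)f(y,\bar u+Mr\nu).$$
Gronwall's inequality gives $\|y-\bar x\|\le Cr$ on $[0,T]$. Since $f$ is polynomial, Taylor expansion and a second application of Gronwall's inequality give $\|y-\bar x-r\zeta\|\le Cr^2$ there. These constants do not depend on the reference.

For small $r_1$ we obtain $\|y(T)-\bar x(T)\|\le r/6$. After $T$, the curves $y$ and $\bar x$ solve the same equation, so their distance on $[T,T+1/L]$ is at most $er/6<r/2$. Take $C_1=\max\{C,M\}$, and decrease $r_1$ so that $C_1r_1\le1/2$ and $r_1\le m/2$. □

## Appendix B. Proof of Proposition 3

Throughout, $\eta$ is sufficiently small in terms of the fixed parameters. The difficulty is that an input $u$ cannot be interrupted promptly near the line $S=\gamma/u$, where $I$ is almost stationary. We first show that delays occur only near this line.

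**Lemma 3.** Consider a standard action $(u,\varepsilon)$ at $q$.

(i) Every witness time of a successor is at least $2h/L$.

(ii) Suppose that $\tilde I\ge m/2$, and put $A=48L^2/(am)$. Then either $\tau\le8h$, or $|\phi_{t,S}(q,u)-\gamma/u|\le Ah$ for all finite $t\in[0,\tau]$.

(iii) If $\tilde I\ge m/2$ and the action is enabled, its tube has diameter at most $Ch$, where $C$ depends on $m$. □

**Proof.** Write $(S(t),I(t))=\phi_t(q,u)$. By (3),
$$4\eta+h|\dot I(0)|\le\varepsilon\le5\eta+h|\dot I(0)|.$$

(i) If $t<2h/L\le h$, then
$$|I(t)-\tilde I|\le h|\dot I(0)|+L^2t^2/2<\varepsilon-2\eta.$$
A witness time requires $|I(t)-\tilde I|\ge\varepsilon-2\eta$.

(ii) Suppose that $\tau>8h$, and let $\Omega$ be the supremum of $|\dot I|$ up to time $\tau$. Until that time, $|I-\tilde I|\le7\eta+h\Omega$. Each finite $t\le\tau$ lies in a subinterval of $[0,\tau]$ of length $8h$. By the mean value theorem, $|\dot I|\le2h+\Omega/4$ at some point of this subinterval. Since $|\ddot I|\le L^2$,
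$$\Omega\le2h+\Omega/4+8L^2h,$$
and so $\Omega\le12L^2h$. For small $\eta$ we also have $I\ge m/4$ up to time $\tau$. Therefore $|S-\gamma/u|=|\dot I|/(uI)\le Ah$.

(iii) Up to time $\tau$, the coordinate $I$ moves by at most $7\eta+Lh$. By (ii), $S$ moves by at most $\max\{8L,2A\}h$. □

Consider a timed play with standard actions. It consists of pieces of trajectories separated by jumps of size at most $2\eta$. By Lemma 3(i), the jumps in $(T_j,T_k]$ have total size at most $Lh(T_k-T_j)$. Let $y$ be the exact solution that starts from $q_j$ at time $T_j$ and uses the inputs of the play, with $u_k$ continued after $T_k$. Then, for $t\ge T_k$,
$$\|\phi_{t-T_k}(q_k,u_k)-y(t)\|\le Lh(t-T_j)e^{L(t-T_j)},\qquad \|q_k-q_j\|\le2L(T_k-T_j). \tag{B.1}$$

The next lemma shows that an input can be held for an almost prescribed time. If it could not be interrupted at that time, a short initial use of the other input removes the problem.

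**Lemma 4.** For each $m\in(0,1)$ there are $\theta_0\in(0,1/(4L)]$ and $B>0$ with the following property. Let $q\in\tilde X\cap X_m$, $u\in\{a,b\}$ and $\theta\in[Bh,\theta_0]$. There is a timed strategy from $q$ that uses only enabled standard actions, reaches a clock reading in $[\theta,\theta+8h]$, and until then uses the input $u$ except for a total time of at most $Bh$. □

**Proof.** Let $u'$ be the other element of $\{a,b\}$. Put
$$\Delta=\frac\gamma a-\frac\gamma b,\qquad \theta_0=\frac1L\min\Big\{\frac m4,\frac\Delta8\Big\},\qquad B_0=\frac{4A+8}{(b-a)m^2},\qquad B=B_0+8.$$
By (B.1), all grid points reached by time $\theta_0$ have $\tilde I\ge m/2$, so Lemma 3 applies to them.

It suffices to reach a grid point $q_*$ at a time $T_*\le Bh$ such that
$$|\phi_{\theta-T_*,S}(q_*,u)-\gamma/u|>(A+1)h. \tag{B.2}$$
Indeed, from then on use the standard action with input $u$. Since $L\theta_0e^{L\theta_0}<1$, (B.1) gives
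$$|\phi_{\theta-T_k,S}(q_k,u)-\gamma/u|>Ah\qquad(T_*\le T_k<\theta).$$
By Lemma 3(ii), each such action has $\tau\le8h$ or $\tau<\theta-T_k$. It is therefore enabled, and the first reading at or after $\theta$ is at most $\theta+8h$.

If (B.2) holds with $q_*=q$ and $T_*=0$, we are done. Otherwise,
$$|\phi_{\theta,S}(q,u)-\gamma/u|\le(A+1)h. \tag{B.3}$$
Every grid point reached by time $\theta_0$ then satisfies
$$|\tilde S-\gamma/u|\le(A+1)h+3L\theta_0\le\Delta/2,$$
and hence $|\tilde S-\gamma/u'|\ge\Delta/2>Ah$. By Lemma 3(ii), its standard action with input $u'$ has $\tau\le8h$. Use these actions until the first reading $T_*\ge B_0h$, and let $q_*$ be the grid point reached. Then $T_*\le Bh\le\theta$.

By (B.1) and Taylor expansion,
$$d:=q_*-\phi_{T_*}(q,u)=T_*(u'-u)G(q)+O(h^2).$$
Since $G(q)=\tilde S\tilde I\,(-1,1)$, both $\|d\|$ and the absolute value of the $S$-component of $d$ equal $T_*(b-a)\tilde S\tilde I+O(h^2)$. The leading term is at least $(4A+8)h$.

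The vector $\phi_{\theta-T_*}(q_*,u)-\phi_\theta(q,u)$ differs from $d$ by at most $(e^{L\theta_0}-1)\|d\|\le\|d\|/2$. Its $S$-component therefore has absolute value at least
$$(2A+4)h-O(h^2)>(2A+2)h.$$
Together with (B.3), this gives (B.2). □

**Proof of Proposition 3.** Along exact solutions, $\dot S\ge-LS$ and $\dot I\ge-LI$. By (B.1), all grid points reached with standard actions by time $H$ thus lie in $X_{m'}$, where $m'=me^{-LH}/2$. Take $\theta_0$ and $B$ from Lemma 4 for $m'$.

Let $\hat u$ be the input of $\hat x$, let $u(t)=u_k$ on $[T_k,T_{k+1})$, and put
$$D(t)=\int_0^t(u-\hat u)\,ds.$$
The strategy works in phases. At the starting time $s\le H$ of a phase, choose $w=b$ if $D(s)\le0$, and $w=a$ otherwise. Let $\theta$ be the largest number in $[0,\theta_0]$ with
$$\int_s^{s+\theta}|w-\hat u|\,dt\le(b-a)Bh. \tag{B.4}$$
Then $\theta\ge Bh$. The phase consists of applying Lemma 4 with $w$ and $\theta$. All its actions are enabled, and it ends before time $H+1$.

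Put $D_0=(b-a)(B+8)h$, and suppose that $w=b$. The increment of $D$ since time $s$ equals $\int(b-\hat u)$ minus $b-a$ times the time spent with input $a$. It therefore lies in $[-D_0,D_0]$ throughout the phase. If $\theta<\theta_0$, equality holds in (B.4), so the increment over the whole phase lies in $[0,D_0]$. In that case, $|D|\le\max\{|D(s)|,D_0\}$ at the end of the phase. The case $w=a$ is symmetric. At most $H/\theta_0+1$ phases have $\theta=\theta_0$. Hence, throughout all phases,
$$|D|\le(H/\theta_0+3)D_0.$$

Let $y$ be the exact solution from $q$ with input $u(\cdot)$. Integration by parts gives
$$y(t)-\hat x(t)=\int_0^t\big[f(y,\hat u)-f(\hat x,\hat u)\big]ds+D(t)G(y(t))-\int_0^tD\,\frac d{ds}G(y)\,ds.$$
Since $\|G\|\le1$ and $\|\frac d{ds}G(y)\|\le L$, Gronwall's inequality yields $\|y-\hat x\|\le Ch$ throughout all phases.

By (B.1), for $T_k\le H$ and $t\in[T_k,T_{k+1}]$, the point $\phi_{t-T_k}(q_k,u_k)$ is therefore within distance $Ch$ of $\hat x(t)$. It belongs to $Y_k$, whose diameter is at most $Ch$ by Lemma 3(iii). The bound on $T_{k+1}-T_k$ is Lemma 3(i). □
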